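# Towards Understanding When Mask-Reconstruction Pretraining Learns the Classes Themselves

Claude

*Autonomous unpublished manuscript*

## Abstract

In teacher–student mask-reconstruction pretraining (MRP), an encoder sees a masked image and predicts the features that a teacher computes from the whole image. On multi-view data, Pan, Zhou and Yan (2023) explain its benefit through kernels that each capture one feature. Labels then tell the classifier which features form a class. We ask whether pretraining can find this grouping by itself.

We study their network, loss and update, with a teacher gain that keeps training bounded and with off-class features contributing little activation. We prove that a kernel keeps a connected set of positively initialized features exactly when a Perron eigenvalue of that set exceeds a threshold fixed by the mask. Consequently, all views of a class receive the same nonzero binary code exactly when the mask ratio lies in an explicit window. Inside the window, $\lceil16\log k\rceil$ kernels and $k^{1+o(1)}$ unlabeled images sort two-view data into its $k$ classes without labels. We also separate the two frameworks of Pan et al. On data with $L$ views per class, one label per class suffices after teacher–student pretraining, while population training of their masked autoencoder leaves a need for $\Omega(L)$.

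## 1 Introduction

Self-supervised learning (SSL) builds representations from unlabeled data. A prominent family is mask-reconstruction pretraining (MRP), which hides patches of an image and predicts either pixels, as in MAE (He et al., 2022), or the output of a teacher network, as in data2vec (Baevski et al., 2022).

Pan et al. (2023) study both variants on the multi-view data of Allen-Zhu and Li (2023), in which each of $k$ classes has several features, or views. In their account, each view is captured by some kernel and each kernel captures at most one view. The encoder has at least $k\,\mathrm{polylog}(k)$ kernels, and the two variants enjoy the same guarantee. That a wheel and a headlight belong to the same object is learned only afterwards, from labels.

However, their teacher–student loss sums the responses of a kernel over the image before squaring. Its gradient therefore depends on which views occur together. This suggests a question: *can this pretraining learn the classes themselves, and if so, at which mask ratios?*

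**Contributions.** Firstly, we determine which views each kernel keeps under gradient descent on a finite noisy sample (Theorem 1). The views of a class may co-occur in any pattern. The outcome is decided by the signs of the initial correlations and by one eigenvalue comparison.

Secondly, we find the exact window of mask ratios in which all views of a class share one code (Theorem 2). With two views, a light mask lets each positively initialized view survive alone. Inside the window a view survives only together with its partner, and above it neither survives. In the window, the set of firing kernels identifies the class, and $O(\log k)$ kernels suffice (Theorem 3). This order is optimal for binary codes.

Thirdly, we show that the teacher–student and MAE frameworks are not equivalent downstream. The former transfers a label to views that were never labeled. The latter, trained on its population loss, cannot do so at any width (Theorem 4).

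## 2 Related Works

**SSL analysis through the loss.** HaoChen et al. (2021) and Zhang et al. (2022; 2026) bound downstream error using graphs of augmented or masked inputs, and the latter works identify a trade-off in the mask ratio. Kong et al. (2023) relate the mask ratio to the latent variables that MAE identifies. Parulekar et al. (2023) show that InfoNCE minimizers preserve clusters. These results concern representations of small loss and do not follow the training process.

**SSL analysis through the dynamics.** Wen and Li (2021) and Huang et al. (2024) characterize the features or attention patterns that nonlinear networks learn. Pan et al. (2023), whose model we use, is the closest work. For linear networks, Tian et al. (2021) study a teacher proportional to the student, and De Melo Costa et al. (2026) show that a mode escapes collapse when a ratio of drive to decay exceeds one. The upper end of our window is a threshold of that kind. The lower end arises because the ReLU confines each kernel to a random subset of the views. We know of no earlier result showing that masked pretraining reaches class codes of logarithmic length by gradient descent.

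**Ideas used from elsewhere.** For linear autoencoders, masking is known to reward correlations between different parts of the input (Bisulco et al., 2025; Medina Moreira et al., 2026). Propagating labels along co-occurring views goes back to Blum and Mitchell (1998), and binary class codes to Dietterich and Bakiri (1995). Our proof uses Perron vectors as barriers, a classical method for epidemic thresholds and cooperative systems (Lajmanovich and Yorke, 1976; Smith, 1995).

## 3 Problem Setup

Throughout, $k\to\infty$ and $\Gamma\ge2$ is an arbitrary constant. Implied constants depend only on $\Gamma$, and logarithms are natural. *Overwhelming probability* means probability $1-k^{-\omega(1)}$.

### 3.1 Multi-View Data Distribution

Let $\mathcal V=\{v_{i,l}:i\in[k],\,l\in[L]\}\subset\mathbb R^d$ be orthonormal, where $L\ge2$.

**Definition 1.** Draw a label $y$ uniformly from $[k]$. Then draw amplitudes $Z_1,\dots,Z_L\in\{0\}\cup[1,B]$ from a joint law that may depend on $y$. View $l$ is *visible* if $Z_l>0$, and between $1$ and $L_0\le L$ views are visible. The image $X$ has $P$ patches

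$$x_p=z_p\,v(p)+\sum_{v\in\mathcal V}\alpha_{p,v}v+\varsigma_p\xi_p .$$

Here $\alpha_{p,v}\in[0,\gamma]$, and the $\xi_p\sim\mathcal N(0,I/d)$ are independent of each other and of everything else. There are three kinds of patches.

1. *Main patches.* Each visible view $l$ has $C$ patches with $v(p)=v_{y,l}$, $z_p=Z_l$ and $\varsigma_p=\varsigma$.
2. *Clutter patches.* At most $s$ patches have an arbitrary $v(p)\in\mathcal V$, with $z_p\in[0,\zeta]$ and $\varsigma_p=\varsigma$. Each feature occupies at most $s/k$ clutter patches in expectation.
3. *Background patches.* The remaining patches have $z_p=0$ and $\varsigma_p=\gamma k$.

In Pan et al. (2023), $L=2$ and a fraction $\mu$ of the images is single-view. Their off-class features, and the faint second view of a single-view image, are clutter here. We normalize main amplitudes to be at least $1$.

### 3.2 Mask-Reconstruction Pretraining Framework

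**Network Architectures.** The encoder has kernels $w_1,\dots,w_M$ and outputs $h_r(X)=\sum_p\sigma(\langle w_r,x_p\rangle)$. The smoothed ReLU $\sigma$, of integer order $q$, equals $0$ for $u\le0$, equals $u^q/q$ on $[0,1]$, and equals $u-1+1/q$ for $u\ge1$. Rescaling the weights turns any smoothing threshold into $1$. The teacher $\hat h$ uses the kernels $\tau w_r$, and we call $\tau>1$ its *gain*.

**Pretraining.** The mask $\boldsymbol\epsilon$ retains each patch independently with probability $\theta$, so the mask ratio is $1-\theta$. As in Pan et al., we take gradient steps on

$$\tfrac12\,\hat{\mathbb E}\,\mathbb E_{\boldsymbol\epsilon}\sum_r\big(\hat h_r(X)-\theta^{-1}h_r(\boldsymbol\epsilon X)\big)^2$$

without differentiating the teacher. Here $\hat{\mathbb E}$ averages over $N$ independent unlabeled images. Put

$$\kappa=\frac{1-\theta}{\theta},\qquad \beta=\tau^q-1,\qquad \lambda=\frac{\kappa}{C\beta},\qquad g(u)=\sigma(\tau u)-\sigma(u).$$

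For one kernel $w$, write $u_p=\langle w,x_p\rangle$ and $\Phi=\sum_pg(u_p)$. Its expected loss on an image is $\frac12\Phi^2+\frac\kappa2\sum_p\sigma(u_p)^2$. Hence the kernels evolve separately, by

$$w\leftarrow w+\eta\,\hat{\mathbb E}\sum_p\psi_px_p,\qquad \psi_p=\big(\Phi-\kappa\sigma(u_p)\big)\sigma'(u_p).\tag{1}$$

## 4 Main Results

### 4.1 Feature Learning Process of Pretraining

For class $i$, let $\Sigma^i_{lj}=\mathbb E[Z_l^qZ_j^q\mid y=i]$. The *view graph* $G_i$ on $[L]$ joins $l$ and $j$ when $\Sigma^i_{lj}>0$. For nonempty $K\subseteq[L]$, define

$$R_i(K)=\text{the largest eigenvalue of }\Big(\Sigma^i_{lj}\big/\sqrt{\Sigma^i_{ll}\Sigma^i_{jj}}\Big)_{l,j\in K}.$$

This matrix is positive semidefinite with unit diagonal, so $1\le R_i(K)\le|K|$. One can read $C R_i(K)$ as the effective number of patches on which the views in $K$ appear together.

**Assumption 1.** Let $\ell=\log^{4q}k$, and let $\nu>0$ be a constant that is sufficiently small in terms of $\Gamma$.

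1. *Scales.* We have $C,L,B^q\le\Gamma$, $\ 3\le q\le\Gamma\log\log k$, and $\beta,\lambda\in[1/\Gamma,\Gamma]$. Given the class, each view and each adjacent pair of views is visible with probability at least $1/\Gamma$.
2. *Clutter.* We have $s\ge1$, $\ \zeta\ge\log^{-\Gamma}k$ and $s\zeta^q\le\nu$.
3. *Noise.* We have $\varsigma\le\zeta\log^{-11}k$, $\ \max\{\gamma k,\,P(\gamma k)^q\}\le k^{-1/\Gamma}$ and $\sqrt d\ge Pk^2$.
4. *Gain and mask.* We have $\rho:=CL_0B(\tau-1)/\kappa\le1-1/\Gamma$. Also $|R_i(K)-\lambda|\ge1/\Gamma$ for all $i$ and all connected $K$.
5. *Training.* The kernels start independently from $\mathcal N(0,I/\log^2k)$. Moreover $\eta\le k/\log^4k$, $\ N\ge k\ell^2$, $\ M\ge\log k$, and $M,N,P\le k^\Gamma$.

Note that $\ell=k^{o(1)}$, and $\ell$ is polylogarithmic for fixed $q$. Since $q(\tau-1)\le\beta$,

$$\rho=\frac{L_0B(\tau-1)}{\lambda\beta}\le\frac{L_0B}{\lambda q}.\tag{2}$$

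Thus $\rho\le8/9$ for two views of unit amplitude whenever $\lambda\ge3/4$.

The main restriction is condition 2. For fixed $q$ it requires weak clutter. It also admits the clutter of Pan et al., namely $\mathrm{polylog}(k)$ features of amplitude up to $0.4$, if $q$ is a large enough multiple of $\log\log k$. Their binomial number of off-class features can be truncated at a polylogarithmic value, which changes the distribution by $k^{-\omega(1)}$ in total variation.

**Definition 2.** Let $S_{r,i}=\{l:\langle w_r^{(0)},v_{i,l}\rangle>0\}$. Kernel $r$ *keeps* view $(i,l)$ if $l$ lies in a connected component $K$ of $G_i[S_{r,i}]$ with $R_i(K)>\lambda$. The kernel is *decided* for class $i$ if $|\langle w_r^{(0)},v_{i,l}\rangle|\ge\log^{-2}k$ for all $l$.

Both notions are fixed before training. The first theorem says that they predict its outcome.

**Theorem 1 (Which views survive).** Suppose Assumption 1 holds. There is $c_0=c_0(\Gamma)>0$ such that, with overwhelming probability, the following hold at every iteration $t$ with $k\ell\le\eta t\le k\ell^2$.

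(a) Each class has only $o(M)$ undecided kernels.

(b) Let $r$ be decided for class $i$. If $r$ keeps $(i,l)$, then $\langle w_r^{(t)},v_{i,l}\rangle\ge c_0^{1/q}$. Otherwise $\langle w_r^{(t)},v_{i,l}\rangle\le(\nu/c_0)^{1/q}$.

(c) Let $X$ be a fresh image of class $i$, with any nonempty set of visible views. With overwhelming probability over its Gaussian noise, all kernels satisfy $qh_r(X)\le1/c_0$. Moreover, those decided for $i$ satisfy

$$qh_r(X)\ge c_0\ \text{ if $r$ keeps a visible view},\qquad qh_r(X)\le\nu/c_0\ \text{ otherwise.}$$

If $\gamma=\varsigma=0$, no upper limit on $t$ is needed.

The proof is in Appendix D. Intuitively, the teacher rewards the square of a kernel's total response, while the mask penalizes the sum of its squared patch responses. A response grows only when it is spread over more than $\kappa/\beta$ patches. The mask therefore sets a quorum, which views can reach together even if none reaches it alone.

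We take $\nu<c_0^2$ and define the *firing pattern* $\Pi(X)\in\{0,1\}^M$ by $\Pi_r(X)=\mathbb 1[qh_r(X)\ge c_0]$. The *code* of a view is the indicator vector of the kernels that keep it. By Theorem 1, this is the firing pattern of an image showing only that view, up to $o(M)$ bits.

Suppose $G_i$ is connected, and put

$$R_i^-=\max_{\emptyset\ne K\subsetneq[L]}R_i(K),\qquad R_i^+=R_i([L]).$$

A proper principal submatrix of an irreducible nonnegative matrix has strictly smaller spectral radius. Hence $R_i^-<R_i^+$.

**Theorem 2 (The window of mask ratios).** Suppose Assumption 1 holds and $G_i$ is connected.

(a) If $\lambda<R_i^-$, then with probability $1-o(1)$ some two views of class $i$ have codes at Hamming distance $\Omega(M)$. If $\lambda<1$, the codes of its views are independent uniform strings.

(b) If $R_i^-<\lambda<R_i^+$, all views of class $i$ have the same code $\mathbf c_i$, where

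$$\mathbf c_{i,r}=\prod_{l=1}^L\mathbb 1\big[\langle w_r^{(0)},v_{i,l}\rangle>0\big].$$

(c) If $\lambda>R_i^+$, all views of class $i$ have the zero code.

The proof is in Appendix E. For two views, $R_i^-=1$ and $R_i^+=1+\chi_i$, where $\chi_i=\Sigma^i_{12}/\sqrt{\Sigma^i_{11}\Sigma^i_{22}}$. The window is then

$$\frac{C\beta}{1+C\beta}\;<\;1-\theta\;<\;\frac{(1+\chi_i)C\beta}{1+(1+\chi_i)C\beta}.\tag{3}$$

With unit amplitudes and a uniformly chosen view in single-view images, $\chi_i=(1-\mu)/(1-\mu/2)$. In this window a typical kernel responds to both views of a quarter of the classes, and to neither view of the others.

### 4.2 Benefit Justification of MRP on Downstream Tasks

**Classification Downstream Task.** For connected view graphs, the windows of all classes overlap if $L=2$, or if the classes share one amplitude law. Let $p_L=2^{-L}(1-2^{-L})$.

**Theorem 3 (Classes without labels).** Suppose Assumption 1 holds, every $G_i$ is connected, and $R_i^-<\lambda<R_i^+$ for every $i$. Let $M\ge3\log k/p_L$, which is $16\log k$ for two views, and let $k\ell\le\eta t\le k\ell^2$. With probability $1-o(1)$, the pretrained encoder has the following properties.

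(a) With overwhelming probability, two fresh images have the same label if and only if their firing patterns differ in fewer than $p_LM/200$ positions.

(b) Take one fresh labeled image $X_i$ from each class, showing any views. The linear head

$$F_i(X)=-\sum_r\big(1-\Pi_r(X_i)\big)h_r(X)$$

on the frozen encoder satisfies $F_y(X)>\max_{j\ne y}F_j(X)$, with overwhelming probability over the labeled images and a test pair $(X,y)$.

The proof is in Appendix E. Any $k$ distinct firing patterns need $\log_2k$ kernels, and seeing every class needs $k$ images. Theorem 3 is within a constant factor of the first bound and a factor $k^{o(1)}$ of the second. With the largest allowed step size it needs $\lceil\log^{4q+4}k\rceil$ iterations. By comparison, the teacher–student guarantee of Pan et al. assumes at least $k\,\mathrm{polylog}(k)$ kernels and $k^{3.5}$ unlabeled images, and uses labels to group the views.

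**Comparison to the MAE Framework.** The MAE loss in Pan et al. is

$$\tfrac12\sum_p\Big\|x_p-\theta^{-1}\sum_rw_r\,\sigma(\langle w_r,\epsilon_px_p\rangle)\Big\|^2 .$$

Each summand involves a single patch. Call a pretraining method *patchwise* if it depends on the data distribution only through the law of a uniformly chosen patch. This includes any optimization of the population version of this loss, at any width and mask ratio. It also includes an untrained encoder.

Consider *pair data*: $L\ge3$ is a fixed odd number, and each image shows two uniformly chosen views with unit amplitude. The patch positions are uniformly random, and there is no clutter or noise.

**Theorem 4 (Separation of the two frameworks).** On pair data the following hold.

(a) Fix $q\ge3$, $\tau>1$ and $\theta$ so that $\frac32-\frac1{L-1}<\lambda<\frac32$. Pretrain $M=\lceil150\log k\rceil$ kernels by (1) under Assumption 1, with $\eta t\ge k\ell$. With probability $1-o(1)$, the nearest-neighbor rule on firing patterns, given any one labeled image per class, classifies every image correctly.

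(b) Assign $kL$ fixed orthonormal vectors to the indices $(i,l)$ uniformly at random. Every classifier built from patchwise pretraining and $n$ independent labeled images per class has expected accuracy at most $4n/L+L^2/k$.

The proof is in Appendix F. For large $L$ and one label per class, the first framework is perfect and the second is almost always wrong. The width in (a) does not depend on $L$, because the quorum asks for a majority of the views instead of all of them. Part (b) does not cover autoencoders that mix patches through attention.

**Discussion on the Teacher Gain.** Pan et al. use a smaller initialization, a finite stopping time and a gain $\tau\ge1+\kappa/C$. That gain violates our condition on $\rho$, and we use none of their theorems.

Some such condition is needed for bounded training. Take clean data with two views that are always visible with unit amplitude, and let $a_1,a_2>0$ be a kernel's correlations with them. Convexity gives $g\ge(\tau-1)\sigma$. At their gain, (1) therefore increases $a_1$ by at least a fixed positive multiple of $\sigma'(a_1)\sigma(a_2)$, and symmetrically for $a_2$. Both correlations diverge.

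## 5 Examples

We report no experiments. The following values are computed from Theorem 2.

**Two views.** Let $q=3$, $C=1$, $\tau=1.5$ and $\mu=0.2$, with unit amplitudes. Then $\beta=2.375$ and $\chi_i=8/9$, and $\rho<1$ for mask ratios above $50\%$.

| Mask ratio (rounded) | Codes of the two views of a class |
|---|---|
| between $50\%$ and $70.4\%$ | independent, each of density $1/2$ |
| between $70.4\%$ and $81.8\%$ | identical, of density $1/4$ |
| above $81.8\%$ | zero |

The location of the window depends on the chosen gain, as (3) shows.

**Views that never meet.** Let $L=3$, and let an image show $\{1,2\}$ or $\{2,3\}$ with equal probability and unit amplitudes. Then $R_i^-=1+1/\sqrt2$ and $R_i^+=2$. For $\lambda$ between these values, views $1$ and $3$ receive the same code, although no image shows both.

## 6 Conclusion

Teacher–student MRP can learn the classes of multi-view data without labels and with logarithmically many kernels. The mask sets a quorum, and the views of a class share a code when they reach it only together. Our analysis does not cover fixed $q$ with polylogarithmically many clutter features of constant amplitude. That regime, and a moving-average teacher in place of the scaled copy, remain open.

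## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- A. Baevski et al. data2vec: A general framework for self-supervised learning in speech, vision and language. ICML, 2022.
- A. Bisulco et al. From linearity to non-linearity: How masked autoencoders capture spatial correlations. arXiv:2508.15404, 2025.
- A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
- J. L. De Melo Costa, S. W. Ahn, F. Popineau, A. Rimmel and B.-L. Doan. Drive vs. decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344, 2026.
- T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. JAIR, 1995.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
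- K. He et al. Masked autoencoders are scalable vision learners. CVPR, 2022.
- Y. Huang, Z. Wen, Y. Chi and Y. Liang. A theoretical analysis of self-supervised learning for vision transformers. arXiv:2403.02233, 2024.
- L. Kong et al. Understanding masked autoencoders via hierarchical latent variable models. CVPR, 2023.
- A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. Mathematical Biosciences, 1976.
- J. Medina Moreira, L. Bardone and L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.
- J. Pan, P. Zhou and S. Yan. Towards understanding why mask-reconstruction pretraining helps in downstream tasks. ICLR, 2023. arXiv:2206.03826.
- A. Parulekar, L. Collins, K. Shanmugam, A. Mokhtari and S. Shakkottai. InfoNCE loss provably learns cluster-preserving representations. COLT, 2023.
- H. L. Smith. *Monotone Dynamical Systems.* AMS, 1995.
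- Y. Tian, X. Chen and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. ICML, 2021.
- Z. Wen and Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. ICML, 2021.
- Q. Zhang, Y. Wang and Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. NeurIPS, 2022.
- Q. Zhang, R. Zhou, Y. Wang and Y. Wang. A theoretical framework for masked pretraining (MPT). arXiv:2609.06460, 2026.

## A Outline of Appendix

Appendix B states the induction hypothesis and outlines the argument. Appendix C estimates the gradient, and Appendix D proves Theorem 1. Appendix E proves Theorems 2 and 3, and Appendix F proves Theorem 4.

Implied constants never depend on $\nu$. We fix $\Gamma$, then take $\nu$ small, and then take $k$ large.

## B Induction Hypothesis and Proof Overview

Fix a kernel $w$ and write $a_v=\langle w,v\rangle$. Set

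$$\delta=\log^{-2}k,\qquad h=\log^{-3}k,\qquad \varepsilon=\log^{-10}k,\qquad A=\frac{1+2/q}{1-\rho}.$$

Then $\ell=\delta^{-2q}$, $\ \kappa=\Theta(1)$ and $\zeta\le1$. By (2), $q\rho\le\Gamma^3$, so

$$A^q\le\exp\big(2+q\rho/(1-\rho)\big)\le\exp(2+\Gamma^4)=O(1).$$

**Induction Hypothesis B.1.** (a) $-1\le a_v\le A$ for all $v\in\mathcal V$. (b) $|\langle w,\xi_p\rangle|\le1$ for all training patches.

We first show that this hypothesis persists and that negative correlations stay negative. The positive views of a class then split into components that interact only through clutter and noise. On each component we compare the correlations with a profile built from the Perron vector. The gradient pushes them up from this profile if $R_i(K)>\lambda$, and down from it if $R_i(K)<\lambda$. Moving the profile slowly gives Theorem 1.

## C Some Technical Results

### C.1 The activation and the sample

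We have $\sigma(u)\le u_+^q/q$ and $\sigma'(u)=\min\{u_+^{q-1},1\}$. Since $\sigma'(u)\le\sigma'(\tau u)\le\tau^{q-1}\sigma'(u)$, we get $0\le g'\le\beta\sigma'$. Thus $g$ is nondecreasing, and

$$0\le g\le\beta\sigma,\qquad g=\beta\sigma\ \text{ on }(-\infty,1/\tau],\qquad g(u)=(\tau-1)u\ \text{ for }u\ge1.\tag{4}$$

The following events hold with overwhelming probability, and we assume them from now on.

- **(E1)** Uniformly in $i,l,j$, we have $k\hat{\mathbb E}[\mathbb 1_{y=i}Z_l^qZ_j^q]=(1+o(1))\Sigma^i_{lj}$. Each view is visible in a fraction $\Theta(1/k)$ of the sample. Each feature occupies at most $2s/k$ clutter patches on average. Nonadjacent views are never visible together.
- **(E2)** Every training patch has $\|\xi_p\|\le2$. Also $|\langle\xi_p,u\rangle|\le2\log k/\sqrt d$ whenever $u$ is a feature or the vector $\xi_{p'}$ of another training patch.
- **(E3)** Every kernel has $|a_v^{(0)}|\le\log^{-1/4}k$ for all $v$, $\ |\langle w^{(0)},\xi_p\rangle|\le1/2$ for all training patches, and $\|w^{(0)}\|\le2\sqrt d/\log k$.

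For (E1), apply Chernoff's bound with $N/k\ge\ell^2$. The variables $\mathbb 1_{y=i}Z_l^qZ_j^q$ lie in $[0,\Gamma^2]$, and their means are zero or at least $1/(\Gamma k)$. The clutter counts lie in $[0,s]$ and have means at most $s/k$. Events (E2) and (E3) follow from Gaussian tail bounds and a union bound over polynomially many events.

### C.2 Gradients and their approximations

Let $D_v=\hat{\mathbb E}\sum_{p:v(p)=v}z_p\psi_p$. Split it as $D_v^{\rm main}+D_v^{\rm cl}$ according to the kind of patch.

**Claim C.1.** Suppose Induction Hypothesis B.1 holds at the current iteration.

(a) On main and clutter patches, $|u_p-z_pa_{v(p)}|\le\zeta\varepsilon$.

(b) In each training image, $\sum_p\sigma(u_p)=O(1/q)$. Clutter and background patches contribute $O(\nu/q)$ to this sum.

(c) With $\bar a=[a_v]_++\varepsilon$, we have $-O(\nu)\,\bar a^{2q-1}\le qkD_v^{\rm cl}\le O(\nu)\,\bar a^{q-1}$.

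(d) If $a_v\le-\delta/2$, then $|D_v|=O(\varepsilon^q/(k\delta))$.

(e) One step changes $a_v$ by $\eta\big(D_v\pm k^{-1-1/(2\Gamma)}\big)$. This change is at most $h$ in absolute value.

*Proof.* (a) The error is at most $\gamma kLA+\varsigma\le\zeta\varepsilon$.

(b) Main patches have $u_p\le B(A+\varepsilon)$ and clutter patches have $u_p\le\zeta(A+\varepsilon)$. Since $B^q(A+\varepsilon)^q=O(1)$, they contribute $O(1/q)$ and $O(s\zeta^q/q)$ respectively. Background patches have $|u_p|\le\gamma k(LA+1)$. As $(LA+1)^q=k^{o(1)}$, they contribute at most $k^{-1/\Gamma+o(1)}$.

By (4), it follows that

$$0\le\Phi=O(1/q),\qquad |\psi_p|\le O(1/q)\,\sigma'(u_p).\tag{5}$$

(c) A clutter patch carrying $v$ has $u_p\le\zeta\bar a$. Hence

$$-\kappa\zeta^{2q}\bar a^{2q-1}/q\;\le\; z_p\psi_p\;\le\; O(1/q)\,\zeta^q\bar a^{q-1}.$$

By (E1), there are at most $2s/k$ such patches on average.

(d) Main patches carrying $v$ have $u_p<0$. A clutter patch carrying $v$ has $u_p\le\zeta\varepsilon-z_p\delta/2$. It is active only if $z_p<2\zeta\varepsilon/\delta$, and then $\sigma'(u_p)\le(\zeta\varepsilon)^{q-1}$. Thus $|D_v|=O(s\zeta^q\varepsilon^q/(k\delta))$.

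(e) By (1) and (E2), the error is at most $(\gamma+2\log k/\sqrt d)\,\hat{\mathbb E}\sum_p|\psi_p|$. The sum is $O(P)$, so the Gaussian part is $O(k^{-2}\log k)$. The bounds on $u_p$ in (b) also give

$$\sum_p|\psi_p|\le O(1+s\zeta^{q-1})+P(\gamma k)^{q-1}k^{o(1)}.$$

Here $s\zeta^{q-1}\le1/\zeta=k^{o(1)}$, so multiplying by $\gamma$ gives at most $k^{-1-1/\Gamma+o(1)}$. Finally, $|D_v|=O(1/k)$ by (E1), (5) and (c). The step is therefore $O(\log^{-4}k)\le h$. ∎

## D Proof of Theorem 1

### D.1 Noise correlations, negative correlations and boundedness

**Lemma D.1.** Induction Hypothesis B.1 holds whenever $\eta t\le k\ell^2$. During this time $\|w\|\le3\sqrt d/\log k$, and every coordinate with $a_v^{(0)}\le-\delta$ stays at most $-\delta/2$.

*Proof.* The hypothesis holds initially by (E3). Suppose it holds at all earlier iterations.

*Noise.* By (E2) and (5), one step changes $\langle w,\xi_p\rangle$ by $O\big(\eta(\varsigma_p/N+P\log k/\sqrt d)\big)$. The total change is $O(\varsigma_p+\ell^2\log k/k)=o(1)$, which proves part (b) of the hypothesis. Each patch has norm $O(1)$, so $w$ moves by at most $O(k\ell^2P)\le\sqrt d/\log k$ in total.

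*Negative correlations.* By Claim C.1(d,e), all steps that start from $a_v\le-\delta/2$ together move $a_v$ by at most

$$O(\ell^2\varepsilon^q/\delta)+\ell^2k^{-1/(2\Gamma)}=O(\log^{2-2q}k)+k^{-\Omega(1)}=o(\delta).$$

So a coordinate that starts at or below $-\delta$ stays at most $-\delta/2$. Every other step lands above $-\delta/2-h$. With (E3), this also gives $a_v\ge-1$.

*Upper bound.* If $a_v\le A-h$, the next value is at most $A$. Suppose instead that $a_v\in[A-h,A]$. A main patch carrying $v$ then has $u_p\ge A-2h\ge1$, so $\sigma'(u_p)=1$ and $\sigma(u_p)\ge A-1$. By (4) and Claim C.1(a,b),

$$\Phi\le CL_0(\tau-1)B(A+\varepsilon)+O(\nu/q)=\rho\kappa(A+\varepsilon)+O(\nu/q).$$

Since $A-1-\rho A=2/q$, we obtain $\psi_p\le-\kappa/q$. By (E1) and Claim C.1(c),

$$qkD_v\le-\Omega(1)+O(\nu)\le-\Omega(1).$$

This dominates the error in Claim C.1(e), so $a_v$ decreases. ∎

### D.2 The gradient at a Perron profile

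Fix a class $i$ for which the kernel is decided, and a component $K$ of its positive set. We drop the index $i$, and write $R=R_i(K)$ and $a_j=a_{v_{i,j}}$.

The matrix $(\Sigma_{lj}/\Sigma_{ll})_{l,j\in K}$ is nonnegative, irreducible, and similar to the matrix defining $R$. By the Perron–Frobenius theorem, there is a positive vector $\phi$ with $\max_j\phi_j=1$ and

$$\sum_{j\in K}\Sigma_{lj}\phi_j=R\,\Sigma_{ll}\phi_l\qquad(l\in K).\tag{6}$$

Nonzero entries of $\Sigma$ lie in $[1/\Gamma,\Gamma^2]$, and $R\le\Gamma$. So (6) gives $\phi_l\ge\Gamma^{-4}\phi_j$ for adjacent $l,j$, and hence $\min_j\phi_j=\Omega(1)$. Define

$$b_j(x)=x\,\phi_j^{1/q},\qquad x_*=\frac{2^{-1/q}}{\tau B}.$$

Note that $x_*<1$ and $x_*^q=\Omega(1)$.

**Lemma D.2.** There is $C_1=C_1(\Gamma)$ with the following property. Let $\eta t\le k\ell^2$, $\ x\in[\delta,x_*]$ and $b_j=b_j(x)$. Suppose $l\in K$ and $|a_l-b_l|\le2h$.

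(a) If $R>\lambda$ and $a_j\ge b_j$ for all $j\in K$, then $D_l\ge2/(k\ell)$.

(b) If $R<\lambda$, $\ x^q\ge C_1\nu$, and $a_j\le b_j$ for all $j\in K$, then $D_l\le-2/(k\ell)$.

*Proof.* We have $b_j=\Omega(\delta)$, so $h/b_j=o(1/q)$. For a visible view $j\in K$, every number in the interval $Z_j(b_j\pm3h)$ therefore lies in $[0,1/\tau]$. Its powers up to order $2q$ are within a factor $1+o(1)$ of those of $Z_jb_j$. By Claim C.1(a), a main patch of view $l$ thus satisfies

$$z_p\sigma'(u_p)=(1+o(1))Z_l^qb_l^{q-1},\qquad \sigma(u_p)=(1+o(1))Z_l^qb_l^q/q.\tag{7}$$

(a) Keep only the main patches of views in $K$. Since $g$ is nonnegative and nondecreasing, (4) gives

$$\Phi\ge(1-o(1))\frac{C\beta}{q}\sum_{j\in K}Z_j^qb_j^q .$$

Combining this with (7), (E1), (6) and $\kappa=\lambda C\beta$ yields

$$qkD_l^{\rm main}\ge C^2\beta\, b_l^{q-1}\Big[(1-o(1))\sum_{j\in K}\Sigma_{lj}b_j^q-(1+o(1))\lambda\Sigma_{ll}b_l^q\Big]=C^2\beta\,\Sigma_{ll}\big(R-\lambda-o(1)\big)b_l^{2q-1}.$$

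By Claim C.1(c), clutter subtracts at most $O(\nu)b_l^{2q-1}$. As $R-\lambda\ge1/\Gamma$, we get $qkD_l\ge\Omega(b_l^{2q-1})$.

(b) Consider a training image in which $l$ is visible. Every other visible view is adjacent to $l$, so it either belongs to $K$ or was initially at most $-\delta$. In the second case its main patches are inactive, by Lemma D.1. Hence (4) and Claim C.1(a,b) give

$$\Phi\le(1+o(1))\frac{C\beta}{q}\sum_{j\in K}Z_j^qb_j^q+O(\nu/q).$$

The same computation, now with the upper bound in Claim C.1(c), gives

$$qkD_l\le b_l^{q-1}\Big[C^2\beta\,\Sigma_{ll}\big(R-\lambda+o(1)\big)b_l^q+O(\nu)\Big].$$

Since $b_l^q=\Omega(x^q)$, a large enough $C_1$ makes this at most $-\Omega(b_l^{2q-1})$.

In both cases, $b_l^{2q-1}=\Omega(\delta^{2q-1})=\Omega(\log^2k/\ell)$. The lemma follows because $q=o(\log^2k)$. ∎

### D.3 Moving the profile

**Lemma D.3.** Let $k\ell\le\eta t\le k\ell^2$ and $j\in K$. If $R>\lambda$, then $a_j^{(t)}\ge b_j(x_*)$. If $R<\lambda$, then $a_j^{(t)}\le(C_1\nu)^{1/q}$.

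*Proof.* Let $\Delta=\eta/(k\ell)\le h$. For large $k$, the error $\eta k^{-1-1/(2\Gamma)}$ in Claim C.1(e) is below $\Delta$.

Suppose $R>\lambda$, and put $x_t=\min\{\delta+t\Delta,\,x_*\}$. We show by induction that $a_j^{(t)}\ge b_j(x_t)$ for all $j\in K$. This holds initially because the kernel is decided. In one step, each $b_l(x_t)$ rises by at most $\Delta$. If $a_l^{(t)}\ge b_l(x_t)+2h$, the inequality persists because $a_l$ moves by at most $h$. Otherwise Lemma D.2(a) applies, and $a_l$ rises by at least $\Delta$.

Suppose $R<\lambda$, and put $x_t=\max\{x_*-t\Delta,\,(C_1\nu)^{1/q}\}$. This lies in $[\delta,x_*]$ for small $\nu$ and large $k$. By (E3), $a_j^{(0)}\le b_j(x_*)$. In one step, each $b_l(x_t)$ falls by at most $\Delta$. A coordinate at least $2h$ below its profile cannot cross it. Any other coordinate falls by at least $\Delta$, by Lemma D.2(b). Hence $a_j^{(t)}\le b_j(x_t)$ throughout.

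In both cases, $x_t$ has reached its final value once $t\Delta\ge1$. ∎

### D.4 Completing the proof

(a) A kernel is undecided for a given class with probability at most $L/\log k$, independently across kernels. Put $\alpha=(\log\log k)^{-1/2}$. The probability that at least $\alpha M$ kernels are undecided is at most $2^M(L/\log k)^{\alpha M}$. This is $k^{-\omega(1)}$ because $M\ge\log k$. Take a union bound over the classes.

(b) Lemma D.3 handles the positively initialized views, since $b_j(x_*)^q=\Omega(1)$. Lemma D.1 handles the others.

(c) By Lemma D.1, a fresh $\langle w_r,\xi_p\rangle$ is a centered Gaussian of variance at most $9/\log^2k$. With overwhelming probability, all $MP$ of these have absolute value at most $1$. The proof of Claim C.1(a,b) then applies to the fresh image and gives $qh_r(X)=O(1)$.

Now let $r$ be decided. If it keeps a visible view $l$, a main patch has $u_p\ge b_l(x_*)-\varepsilon$, so $qh_r(X)=\Omega(1)$. Otherwise all main patches have $u_p\le B(C_1\nu)^{1/q}+\varepsilon$, so $qh_r(X)=O(\nu)$. Choose $c_0$ small enough for all these bounds.

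The upper limit on $t$ was used only to control the noise, the norm of $w$ and the negative coordinates. If $\gamma=\varsigma=0$, the first two controls are unnecessary and negative coordinates do not move. ∎

## E Class Codes and Test Performance

**Proof of Theorem 2.** By orthonormality, the sets $S_{r,i}$ are independent uniform subsets of $[L]$.

If $\lambda>R_i^+$, no component is kept. If $R_i^-<\lambda<R_i^+$, a component is kept exactly when it equals $[L]$. This proves (b) and (c).

Suppose $\lambda<R_i^-$. The value of $R_i$ on a set is its maximum over the components of that set. So some connected $K\subsetneq[L]$ has $R_i(K)>\lambda$. With probability $1-o(1)$, a fraction $2^{-L}+o(1)$ of the kernels has $S_{r,i}=K$. These kernels keep the views in $K$ and no other view of the class. Finally, if $\lambda<1$, every component is kept, so each code is the indicator of a positive initial sign. ∎

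**Proof of Theorem 3.** For $i\ne j$, let $J_{ij}=\{r:\mathbf c_{i,r}=1,\ \mathbf c_{j,r}=0\}$. Its size is binomial with mean $p_LM\ge3\log k$. Chernoff's bound gives

$$\Pr\big[|J_{ij}|\le p_LM/100\big]\le e^{-0.9p_LM}\le k^{-2.7}.$$

So with probability $1-o(1)$, every $J_{ij}$ has more than $p_LM/100$ elements.

By Theorems 1 and 2, with overwhelming probability a fresh image of class $i$ has a firing pattern that agrees with $\mathbf c_i$ on all kernels decided for $i$. Two images of one class are therefore at distance $o(M)$. Two images of different classes are at distance at least $p_LM/100-o(M)$. This proves (a).

For (b), apply Theorem 1(c) to the $k$ labeled images and the test image. A kernel decided for $y$ with $\Pi_r(X_y)=0$ has $qh_r(X)\le\nu/c_0$. Thus

$$-qF_y(X)\le\big(\nu/c_0+o(1)\big)M.$$

For $j\ne y$, each kernel in $J_{yj}$ that is decided for both classes has $\Pi_r(X_j)=0$ and $qh_r(X)\ge c_0$. Thus

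$$-qF_j(X)\ge c_0\big(p_L/100-o(1)\big)M.$$

For $\nu<c_0^2p_L/200$ and large $k$, this gives $F_y(X)>F_j(X)$. ∎

## F Comparison with the MAE Framework

**Proof of Theorem 4(a).** On pair data the view graph is complete, with $\Sigma_{ll}=2/L$ and $\Sigma_{lj}=2/(L(L-1))$ for $l\ne j$. Hence

$$R_i(K)=1+\frac{|K|-1}{L-1}.$$

For the stated $\lambda$, we have $R_i(K)>\lambda$ exactly when $|K|>L/2$. Also $\lambda>1$, so $\rho\le2/3$ by (2). Theorem 1 therefore applies with a large enough $\Gamma$, and its part (c) holds for every image because there is no noise.

Up to $o(M)$ positions, an image of class $i$ with visible pair $V$ has the bits

$$\mathbb 1\big[\,|S_{r,i}|>L/2\ \text{ and }\ S_{r,i}\cap V\ne\emptyset\,\big].$$

The majority event has probability $1/2$. Its intersection with $\{S_{r,i}\cap V=\emptyset\}$ has probability at most $1/8$. So each bit has a common mean $m\in[3/8,1/2]$.

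For two pairs of the same class, the bits differ with probability at most $1/4$. For pairs of different classes they are independent, and differ with probability $2m(1-m)\ge15/32$. By Hoeffding's inequality, a normalized Hamming distance deviates from its mean by more than $0.1$ with probability at most $2e^{-0.02M}\le2k^{-3}$. There are at most $k^2L^4$ comparisons. With probability $1-o(1)$, all same-class distances are therefore at most $0.35+o(1)$, and all other distances are at least $0.368-o(1)$. ∎

**Proof of Theorem 4(b).** We may assume $4n<L$. Every feature is equally frequent, so the law of a uniformly chosen patch does not depend on the assignment. Hence neither does the pretrained encoder.

The labeled images of a class show at most $2n$ of its views. So the test image contains a labeled view with probability at most $4n/L$.

Condition on the labeled images. Let class $i$ have $m_i\ge L-2n\ge2$ unseen views, and put $m=\sum_im_i$. The unseen vectors are partitioned uniformly among the classes, subject to these sizes. For a fixed pair $V$ of unseen vectors,

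$$\Pr[\,y=i,\ \text{the test image shows }V\,]=\frac1k\cdot\frac{\binom{m_i}2}{\binom m2}\cdot\frac1{\binom L2}.$$

Patch positions are independent of the label. Given such a test image, the posterior probability of class $i$ is therefore $\binom{m_i}2\big/\sum_j\binom{m_j}2\le L^2/k$. Adding the two cases proves the bound. ∎
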